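# Tight Exponents for Approximately Verifying Core Stability in Altruistic Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an altruistic hedonic game, players judge a coalition partly by how their friends value it. Rothe and Schlotter [10] proved that verifying core stability is coNP-complete for average- and minimum-based equal-treatment (EQ) and altruistic-treatment (AL) preferences. We determine how far this can be strengthened when an unstable coalition structure is promised to have a blocking coalition whose members all gain a factor of more than $\alpha$.

For $n$ players with average-based EQ, average-based AL, or minimum-based AL preferences, the problem remains coNP-hard for $\alpha=n^{1/2-\varepsilon}$ and is solvable in polynomial time for $\alpha=5\sqrt n$. If every player's current utility exceeds about half the value of one friend, the critical exponent drops to $1/3$ in the two average-based models, again with matching bounds. For minimum-based EQ preferences, the problem is coNP-hard for $\alpha=2-\varepsilon$ and easy for $\alpha=8$. Unless $\mathrm P=\mathrm{NP}$, all these exponents are optimal. Our reductions also show that verifying strict core stability is coNP-complete in all four models.

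## 1 Introduction

A hedonic game asks for a partition of players into coalitions, where each player cares only about the coalition containing them. Such a partition is *core-stable* if no group of players would all be better off in a coalition of their own. In the *altruistic* hedonic games of Kerkmann *et al.* [8], the players are the vertices of a network of friends. They value coalitions in the friend-oriented way of Dimitrov *et al.* [4], and their utilities combine their own valuation with the average or the minimum of their friends' valuations.

Kerkmann *et al.* [8] showed that verifying core stability is coNP-complete when players put their own valuation first. Rothe and Schlotter [10] proved the same for the four remaining models, which have average- or minimum-based *equal-treatment* (EQ) or *altruistic-treatment* (AL) preferences. The instability in their reductions is very slight. Some members of the blocking coalition gain only through the loss of a single enemy, which changes their utility by a factor of $1+O(1/n)$. Their results therefore leave open whether every substantial violation of core stability is easy to detect. They ask about approximability, and also about the complexity of verifying *strict* core stability.

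We measure a violation by the factor that all deviating players gain, following Fanelli *et al.* [5]; see also Demeulemeester and Peters [3]. Munagala *et al.* [9] study a related auditing problem in participatory budgeting. Bullinger and Kober [1] study cores and best coalitions in loyal variants of hedonic games, which include the minimum-based EQ model. The closest algorithmic result is due to Chen *et al.* [2] and concerns games without altruism. There, repeatedly deleting players with too few friends finds a coalition in which everybody gains a friend, if one exists. This argument fails for altruistic players, since an additional friend who is unhappy can lower their utility.

We show that altruism can hide polynomially large violations, and we find the exact exponent in each of the four models. Table 1 gives the factors $\alpha$ for which it is hard, or easy, to distinguish a core-stable coalition structure from one that is blocked by a factor of $\alpha$. A coalition structure is *nondegenerate* if every player's utility exceeds about half the value of one friend (see Section 2).

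| Preferences | Coalition structures | coNP-hard for | Polynomial time for |
|---|---|---|---|
| min-EQ | arbitrary or nondegenerate | $2-\varepsilon$ | $8$ |
| min-AL | arbitrary or nondegenerate | $n^{1/2-\varepsilon}$ | $5\sqrt n$ |
| avg-EQ, avg-AL | arbitrary | $n^{1/2-\varepsilon}$ | $5\sqrt n$ |
| avg-EQ, avg-AL | nondegenerate | $n^{1/3-\varepsilon}$ | $O(n^{1/3}\log^{4/3}n)$ |

*Table 1: Our results for $n$ players, where $\varepsilon>0$ is an arbitrarily small constant.*

The two minimum-based models, which a single reduction covers in [10], are thus far apart. The stable instances in our reductions are even strictly core-stable, which answers the question in [10] about strict core verification for these four models.

## 2 Preliminaries

An *altruistic hedonic game* (AHG) is given by a simple undirected graph $G$, the *network of friends*, on a set $N$ of $n\ge2$ players. Let $F_i$ be the set of neighbors, or *friends*, of player $i$. For $X,Y\subseteq N$, we write $d_i(X)=|F_i\cap X|$, we let $e(X)$ be the number of edges of $G[X]$, and we let $e(X,Y)=\sum_{i\in X}d_i(Y)$.

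A *coalition* is a nonempty set $C\subseteq N$. A member $i$ values it at $n$ per friend and $-1$ per other member, that is,
$$\mathrm{val}_i(C)=(n+1)\,d_i(C)-(|C|-1).$$
Let $\mathrm{agg}$ be the average or the minimum, taken to be $0$ on the empty set, and let $w\ge n^4$. The four models avg-EQ, min-EQ, avg-AL, and min-AL have the utilities
$$\mathrm{util}^{\text{agg-EQ}}_i(C)=\operatorname*{agg}_{j\in (F_i\cap C)\cup\{i\}}\mathrm{val}_j(C),\qquad \mathrm{util}^{\text{agg-AL}}_i(C)=\mathrm{val}_i(C)+w\cdot\operatorname*{agg}_{j\in F_i\cap C}\mathrm{val}_j(C).$$

Only ratios of utilities matter to us. We therefore let $u_i(C)$ be the utility divided by $n+1$ in the EQ models and by $w(n+1)$ in the AL models, so that one friend is worth about $1$. The *score* $D_i(C)$ is the average or minimum, according to the model, of the degrees $d_j(C)$. Here $j$ ranges over $(F_i\cap C)\cup\{i\}$ for EQ and over $F_i\cap C$ for AL.

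**Observation 2.1.** *In all four models, for every coalition $C$ and every $i\in C$,*
$$D_i(C)-1<D_i(C)-\frac{|C|-1}{n+1}\le u_i(C)\le D_i(C).$$

*Proof.* For EQ, the middle inequality is an equality. Consider AL. If $i$ has a friend in $C$, then $|C|\ge2$ and $0<\mathrm{val}_i(C)<n^2\le w$. So $u_i(C)$ exceeds $D_i(C)-\frac{|C|-1}{n+1}$ by an amount between $0$ and $\frac1{n+1}$. If $i$ has no friend in $C$, then $D_i(C)=0$ and $u_i(C)=-\frac{|C|-1}{w(n+1)}$. ∎

We use this observation throughout to pass between scores and utilities.

**Example 1.** Let $G[C]$ be a star with $r$ leaves. The scores are as follows.

| | min-EQ | min-AL | avg-EQ | avg-AL |
|---|---|---|---|---|
| center | $1$ | $1$ | $2r/(r+1)$ | $1$ |
| leaf | $1$ | $r$ | $(r+1)/2$ | $r$ |

Except under min-EQ, one popular friend gives the leaves a high score. Friendships among the leaves can destroy it: adding an edge between two leaves lowers their min-AL scores to $2$.

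A *coalition structure* $\Gamma$ is a partition of $N$ into coalitions, and $u_i(\Gamma)$ is the utility of $i$ in its own coalition. For $\alpha\ge1$, a coalition $C$ *$\alpha$-blocks* $\Gamma$ if $u_i(C)>\alpha\, u_i(\Gamma)$ for all $i\in C$. It *weakly blocks* $\Gamma$ if $u_i(C)\ge u_i(\Gamma)$ for all $i\in C$, with at least one strict inequality. We call $\Gamma$ *core-stable* if no coalition $1$-blocks it, and *strictly core-stable* if no coalition weakly blocks it.

We call $\Gamma$ *nondegenerate* if $u_i(\Gamma)>1/2$ for all $i\in N$. By Observation 2.1, this holds whenever all players have a friend in their own coalition and no coalition has more than $n/2$ members.

For a function $\alpha=\alpha(n)\ge 1$, we study the following promise problem.

> **$\alpha$-Gap-Verification**
>
> **Given:** An AHG and a coalition structure $\Gamma$ that is either core-stable or $\alpha$-blocked by some coalition.
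>
> **Question:** Is $\Gamma$ core-stable?

The case $\alpha=1$ is the problem studied in [10]. Besides the NP-hardness of 3-SAT, we use Zuckerman's derandomization of a theorem of Håstad, in its gap form for independent sets.

**Theorem 2.2** ([7, 11]). *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $h$-vertex graphs with an independent set of size at least $h^{1-\delta}$ from those whose independent sets all have size at most $h^\delta$.*

## 3 Approximate Core Stability in AHGs

As in [2, 10], our reductions set the utilities of selected players by means of gadgets whose inner players will not deviate. The reductions in [10] then bound the *size* of a blocking coalition. By Observation 2.1, size affects a utility by less than $1$. To obtain large gaps, we instead use friendships as conflicts, as in Example 1.

Our algorithms solve a more general task than gap verification. An *$\alpha$-auditor* is a polynomial-time algorithm that receives an AHG, a coalition structure $\Gamma$, and a rational $\gamma\ge1$. It must return a $\gamma$-blocking coalition whenever an $\alpha\gamma$-blocking coalition exists. With $\gamma=1$, it solves $\alpha$-Gap-Verification.

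All three auditors share the following setup. Let $\theta_i=\gamma\,u_i(\Gamma)$ be the *target* of player $i$, and call a coalition $C$ *good* if $u_i(C)>\theta_i$ for all $i\in C$. If some $\theta_i$ is negative, then $\{i\}$ is good, so we assume that all targets are nonnegative. An $\alpha\gamma$-blocking coalition $C^\star$ then satisfies
$$D_i(C^\star)>\alpha\,\theta_i\ge0\qquad\text{for all }i\in C^\star. \tag{1}$$
In particular, every member of $C^\star$ has a friend in $C^\star$.

Let $N_\tau=\{i\in N\mid\theta_i\le\tau\}$. Each auditor begins with two tests, the second of which is the deletion procedure of Chen *et al.* [2] applied to each $N_\tau$.

**Lemma 3.1.** *In each of the four models, we can in polynomial time either find a good coalition or establish the following.*

- **(P1)** *No two friends both have a target of at most $1/2$.*
- **(P2)** *For each integer $\tau\ge1$, every nonempty $X\subseteq N_\tau$ contains a player $i$ with $d_i(X)\le\tau$.*

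*Proof.* Two friends on their own have utility at least $1-\frac1{n+1}>\frac12$, so a pair violating (P1) is good.

Property (P2) is trivial for $\tau\ge n$. For each $\tau<n$, start with $N_\tau$ and repeatedly delete a player with at most $\tau$ remaining friends. If a nonempty set remains, all its members have score at least $\tau+1$, so it is good. Otherwise, the first deleted member $i$ of any nonempty $X\subseteq N_\tau$ satisfies $d_i(X)\le\tau$. ∎

Property (P2) has three standard consequences for every $X\subseteq N_\tau$:

- The edges of $G[X]$ can be oriented with all outdegrees at most $\tau$.
- We have $e(X)\le\tau|X|$.
- Repeatedly choosing a vertex of minimum degree and discarding its neighbors yields an independent subset of $X$ of size at least $|X|/(\tau+1)$.

### 3.1 Min-Based EQ AHGs

Under min-EQ preferences, only a constant factor can be hidden.

**Theorem 3.2.** *Min-based EQ AHGs have an $8$-auditor.*

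*Proof.* We run the algorithm of Lemma 3.1. Suppose that it establishes (P1) and (P2) although some $C^\star$ satisfies (1) with $\alpha=8$.

By (P1), each edge $ij$ of $G[C^\star]$ has a unique integer $k\ge0$, its *class*, with $2^{k-1}<\max\{\theta_i,\theta_j\}\le2^k$. Both $D_i(C^\star)$ and $D_j(C^\star)$ are at most $\min\{d_i(C^\star),d_j(C^\star)\}$. By (1), both ends of an edge of class $k$ therefore have more than $8\cdot2^{k-1}=2^{k+2}$ friends in $C^\star$.

The edges of class $k$ lie within $N_{2^k}$, so by (P2) we can orient them with outdegrees at most $2^k$. Do this for each class. If $k$ is the largest class of an edge at player $i$, then the total outdegree of $i$ is at most
$$1+2+\dots+2^k<2^{k+1}<d_i(C^\star)/2.$$
Summing over $i\in C^\star$ gives $e(C^\star)<e(C^\star)$, a contradiction. ∎

The constant cannot be pushed below $2$ unless $\mathrm P=\mathrm{NP}$. The layout of the next reduction comes from the problem of finding a path that avoids forbidden pairs [6].

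**Theorem 3.3.** *For every fixed $\varepsilon\in(0,1)$, $(2-\varepsilon)$-Gap-Verification is coNP-hard in min-based EQ AHGs. This holds even if $\Gamma$ is nondegenerate and, when core-stable, is strictly core-stable.*

*Proof.* Take a 3-SAT formula with $m\ge3$ clauses, and number its literal occurrences $1,\dots,3m$. Two distinct occurrences *clash* if they are in the same clause or are complementary literals. Fix an integer $p\ge3$ with
$$\min\left\{\frac{2p-5}{p+2},\ \frac{2p^2-5}{p^2+2p+2}\right\}\ge2-\varepsilon. \tag{2}$$

**Construction.** A *block* is a set of players with no friendships among them. To *join* two blocks is to add all friendships between them.

Create *junction* blocks $J_1,\dots,J_m$ of size $p$, and put $J_{m+1}=J_1$. For each occurrence $o$, create a *wire*, which is a sequence of blocks of sizes
$$\underbrace{p,\dots,p}_{3m},\ p+1,\ p+2,\ \dots,\ p^2-1,\ p^2,\ p^2-1,\ \dots,\ p+1.$$
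Its first $3m$ blocks are the *sockets* $Z_{o,1},\dots,Z_{o,3m}$, and its block of size $p^2$ is the *peak*. If $o$ is in clause $c$, place its wire between $J_c$ and $J_{c+1}$ and join every two blocks that follow each other. We call such blocks *consecutive*; their sizes differ by at most one.

For each ordered pair $(o,o')$ of clashing occurrences, also join the peak of $o$ to the socket $Z_{o',o}$. Each socket is thus joined to at most one peak.

Put $\ell(B)=p^2+2p+2$ for each peak $B$, and $\ell(B)=|B|+2$ for every other block. Each player of a block $B$ forms a clique with $\ell(B)$ new *private* players, who have no further friends. These cliques are the coalitions of $\Gamma$. Every member $i$ of such a clique has $\ell(B)-1<u_i(\Gamma)\le\ell(B)$, so $\Gamma$ is nondegenerate.

**Proof of correctness.** We show that $\Gamma$ is weakly blocked only if the formula is satisfiable, and that it is $(2-\varepsilon)$-blocked if the formula is satisfiable.

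*Only if:* Let $C$ weakly block $\Gamma$; note that $C\notin\Gamma$. A private player's valuation is uniquely maximized by its clique. Its unscaled utility equals its valuation there and is at most its valuation elsewhere. Hence $C$ contains no private player.

Call a block *used* if it meets $C$. For $i\in B\cap C$ we have $D_i(C)\ge u_i(\Gamma)>\ell(B)-1$. So $i$ and all friends of $i$ in $C$ have at least $\ell(B)$ friends in $C$.

A socket player has at most $p+(p+1)+p^2<p^2+2p+2$ friends in $C$. Therefore a peak and a socket joined to it by a clash are never both used. All friendships in $C$ thus run between consecutive blocks. A block consecutive to $B$ has at most $|B|+1<\ell(B)$ players, so every used block is consecutive to at least two used blocks.

It follows that each wire is either entirely unused, or has all its blocks and both its junctions used. The occurrences of used wires do not clash, so each clause has at most one used wire. A used junction therefore has a used wire on each side. Since $C\neq\emptyset$, some junction is used, and going around the cycle shows that every clause has a used wire. Setting the corresponding literals to true satisfies the formula.

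*If:* Given a satisfying assignment, choose one true occurrence in each clause. Let $C$ be the union of their wires and all junctions. The chosen occurrences do not clash, so the blocks in $C$ are joined in a single cycle and in no other way.

For $i\in B\subseteq C$, player $i$ and all friends of $i$ in $C$ have at least $2(|B|-2)$ friends in $C$. Thus $u_i(C)>2|B|-5$. By (2), and since $(2x-5)/(x+2)$ increases with $x$, this is at least $(2-\varepsilon)\ell(B)\ge(2-\varepsilon)u_i(\Gamma)$. ∎

### 3.2 Min-Based AL and Average-Based EQ and AL AHGs

For polynomial gaps, the size of the gadgets affects the exponent, so many players must share one gadget.

An *$(x,T)$-anchor* for a set $X$ of players consists of $x\ge1$ new *pillars* and $T\ge1$ new *ballast players*. Let $Q$ be the set consisting of $X$, the pillars, and the ballast players. Every pillar is friends with all other members of $Q$, and the new players have no further friendships.

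**Proposition 3.4.** *Under avg-EQ, avg-AL, and min-AL preferences, every ballast player strictly prefers $Q$ to any other coalition containing that player.*

*Proof.* Let $C$ contain the ballast player $i$ and $x'$ pillars of this anchor, and put $c=|C\cap Q|$. If $x'=0$, then $u_i(C)\le0<u_i(Q)$. So let $x'\ge1$.

The friends of $i$ in $C$ are these pillars, and each has valuation $n(c-1)-(|C|-c)$. This integer is uniquely maximized by $C=Q$. Since $i$'s own valuation lies between $0$ and $n^2\le w$, with both bounds strict, the claim follows for the AL models.

For avg-EQ, we have $D_i(C)=\frac{x'(c-1)+x'}{x'+1}=\frac{cx'}{x'+1}$. The unscaled utility of $i$ is therefore
$$c\left(\frac{(n+1)x'}{x'+1}-1\right)-(|C|-c)+1.$$
The factor multiplying $c$ is positive and increases with $x'$, so again $C=Q$ is the unique maximizer. ∎

**Theorem 3.5.** *For every fixed $\varepsilon\in(0,1/3)$, $\alpha$-Gap-Verification is coNP-hard*

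- **(a)** *for $\alpha=n^{1/2-\varepsilon}$ in average-based EQ and AL AHGs;*
- **(b)** *for $\alpha=n^{1/3-\varepsilon}$ in average-based EQ and AL AHGs with nondegenerate $\Gamma$;*
- **(c)** *for $\alpha=n^{1/2-\varepsilon}$ in min-based AL AHGs with nondegenerate $\Gamma$.*

*In each case, this holds even if $\Gamma$, when core-stable, is strictly core-stable.*

*Proof.* Fix a rational $\delta>0$ that is sufficiently small in terms of $\varepsilon$. Let $H=(V,E)$ be an $h$-vertex graph as in Theorem 2.2; we may assume that $h$ exceeds any given constant. Put $k=\lceil h^\delta\rceil$ and $T=24hk$.

**Construction.** The three cases use the following parameters.

| Case | $q$ | $r$ | $x$ | Groups |
|---|---|---|---|---|
| (a) | $h$ | $1$ | $h$ | $V\times\{j\}$ for $1\le j\le q$ |
| (b) | $\lceil\sqrt h\,\rceil$ | $\lceil\sqrt h\,\rceil$ | $h$ | $V\times\{j\}$ for $1\le j\le q$ |
| (c) | $h$ | $h$ | $1$ | $\{v\}\times\{1,\dots,q\}$ for $v\in V$ |

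The *vertex players* $V\times\{1,\dots,q\}$ induce $q$ disjoint copies of $H$, one on each set $V\times\{j\}$. In each case, the table partitions them into $q$ groups of size $h$. Each group receives an $(x,T)$-anchor.

Add $r$ *hubs*, each of which is friends with all vertex players. In cases (b) and (c), each hub also gets a new *partner* whose only friend is that hub.

The coalition structure $\Gamma$ contains the set $Q$ of each anchor. In case (a) the hub is alone, and in the other cases each hub forms a pair with its partner. The $q\ge2$ sets $Q$ have equal size, so $\Gamma$ is nondegenerate in cases (b) and (c).

Every vertex player $v$ satisfies
$$11hk<u_v(\Gamma)\le26hk. \tag{3}$$
The upper bound holds because $|Q|\le T+2h$. For the lower bound, note that each pillar has at least $T$ friends in $Q$. In cases (a) and (b), the score of $v$ is an average over at most $2h$ players, $h$ of whom are pillars. In case (c), the pillar is the only friend of $v$ in $Q$. So the score of $v$ is always at least $T/2=12hk$.

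**Proof of correctness.** We treat the two alternatives of Theorem 2.2 in turn.

*Small independent sets:* Assume that all independent sets of $H$ have size at most $k$, and suppose that $C$ weakly blocks $\Gamma$. Then $C\notin\Gamma$, so by Proposition 3.4 it contains no ballast player. Consequently, every member of $C$ other than a hub has at most $3h$ friends in $C$.

Let $S$ be the set of vertex players in $C$. Every independent subset of $S$ has size at most $qk$, and every hub has at most $|S|+1$ friends in $C$.

**Claim 3.6.** *The set $S$ is empty.*

*Proof:* Suppose not. By (3), it suffices to find some $v\in S$ with $D_v(C)\le11hk$.

In cases (a) and (b), let $v$ have the maximum degree $y$ in $G[S]$. Then $S$ has an independent subset of size at least $|S|/(y+1)$, so $|S|\le qk(y+1)$. If $C$ contains no hub, then $D_v(C)\le3h$. Otherwise, $D_v(C)$ is an average over at least $y+1$ players, at most $r$ of whom are hubs. Using $rq\le4h$, we get
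$$D_v(C)\le3h+\frac{r(|S|+1)}{y+1}\le3h+2rqk\le11hk.$$

In case (c), if two members of $S$ are friends, then both have score at most $3h$. Otherwise $|S|\le qk=hk$, so all degrees in $G[C]$ are at most $\max\{3h,hk+1\}\le 11hk$. ◁

By Claim 3.6, a pillar in $C$ has only pillars as friends in $C$, so its score is at most $x-1$. Its utility in $\Gamma$ exceeds $x-1$, because $G[Q]$ has minimum degree at least $x$. Hence $C$ contains only hubs and partners.

In case (a), this gives $C\in\Gamma$, a contradiction. In cases (b) and (c), all valuations in $C$ are at most $n$, whereas hubs and partners have valuation exactly $n$ in $\Gamma$. So nobody strictly prefers $C$, which is again a contradiction. Thus $\Gamma$ is strictly core-stable.

*A large independent set:* Let $I\subseteq V$ be independent with $|I|\ge h^{1-\delta}$. Let $C$ consist of $S=I\times\{1,\dots,q\}$ and all hubs. Then $G[C]$ is complete bipartite with sides of sizes $|S|\ge r$ and $r$.

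Every $v\in S$ has score at least $|S|/2$. By (3), it gains a factor of more than
$$\frac{qh^{1-\delta}/2-1}{26hk}=\Omega(qh^{-2\delta}).$$
Every hub has score at least $r$. In case (a), the hub's utility rises from $0$ to a positive value. In cases (b) and (c), it rises from at most $1$ to more than $r-1=q-1$.

So $C$ blocks $\Gamma$ by a factor of $\Omega(qh^{-2\delta})$, while $n\le26qhk+2r=O(qh^{1+\delta})$. That is:

- in cases (a) and (c), the factor is $\Omega(h^{1-2\delta})$ and $n=O(h^{2+\delta})$;
- in case (b), the factor is $\Omega(h^{1/2-2\delta})$ and $n=O(h^{3/2+\delta})$.

For small $\delta$ and large $h$, these factors exceed $n^{1/2-\varepsilon}$ and $n^{1/3-\varepsilon}$, respectively. ∎

A weakly blocking coalition can be checked in polynomial time, so Theorems 3.3 and 3.5 have the following consequence.

**Corollary 3.7.** *Verifying strict core stability is coNP-complete in average-based and min-based EQ and AL AHGs.*

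The exponent $1/2$ in Theorem 3.5 is optimal unless $\mathrm P=\mathrm{NP}$. Beyond the tests of Lemma 3.1, it suffices to look for stars.

**Theorem 3.8.** *Average-based EQ, average-based AL, and min-based AL AHGs have a $5\sqrt n$-auditor.*

*Proof.* By Lemma 3.1, we may assume (P1) and (P2). For each player $z$ and each $\tau\in\{1,\dots,n\}$, greedily compute an independent subset of $F_z\cap N_\tau$. If it has at least $2\tau+1$ members, test whether $z$ together with $2\tau+1$ of them is good.

Let $\alpha=5\sqrt n$, and let $C^\star$ satisfy (1). We show that one of the tests succeeds. Let $z$ have the maximum degree $\Delta$ in $G[C^\star]$, and put $\tau=\lceil\Delta/\alpha\rceil$. By (1), all targets in $C^\star$ are below $\Delta/\alpha$, so $C^\star\subseteq N_\tau$. As $C^\star$ contains two friends, (P1) gives $\Delta/\alpha>1/2$. This implies $\tau\le2\Delta/\alpha$. It also implies $\alpha/2<n=\alpha^2/25$, so $\alpha>12$.

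The independent set computed for $z$ and $\tau$ is large enough, since its size is at least
$$\frac{\Delta}{\tau+1}\ge\frac{\Delta}{2\tau}\ge\frac\alpha4\ge\frac{6n}{\alpha}\ge3\tau\ge2\tau+1.$$
In the resulting star, every leaf has score at least $\tau+1$ by Example 1, so its utility exceeds its target.

The center has utility at least $1-\frac{2\tau+1}{n+1}>\frac12$, because $2\tau+1\le6n/\alpha<n/2$. On the other hand, (1) and (P2) give
$$\alpha\theta_z<D_z(C^\star)\le\frac{2e(C^\star)}{\Delta}\le\frac{2\tau n}{\Delta}\le\frac{4n}{\alpha}.$$
Hence $\theta_z<4/25$, and the star is good. ∎

### 3.3 Nondegenerate Coalition Structures in Average-Based AHGs

The instances of Theorem 3.5(a) contain one player with utility zero. We now show that, unless $\mathrm P=\mathrm{NP}$, some player of low utility is needed for any exponent above $1/3$.

Let $\Gamma$ be nondegenerate, so that all targets exceed $1/2$. Let $t_i\in\{1,2,4,\dots\}$ be the smallest power of two with $t_i\ge\theta_i$. Then $t_i<2\theta_i$. Put $W_t=\{i\in N\mid t_i=t\}\subseteq N_t$.

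We first show that many friendships between two such layers yield a good coalition.

**Lemma 3.9.** *In an average-based EQ or AL AHG with nondegenerate $\Gamma$ satisfying (P2), we can in polynomial time either find a good coalition or establish that*
$$e(A,B)\le48\left(t|A|+s|B|+\max\{s,t\}\sqrt{|A||B|}\right) \tag{4}$$
*for all powers of two $s,t\le n$ and all $A\subseteq W_s$ and $B\subseteq W_t$.*

*Proof.* For $s=t$, property (P2) gives $e(A,B)\le2e(A\cup B)\le2t(|A|+|B|)$. By symmetry, it remains to treat $s<t$.

Consider all integers $a,b\le n$ with
$$a\ge8t,\qquad b\ge2s,\qquad ab>4t^2. \tag{5}$$
An *$(a,b)$-pair* consists of nonempty sets $A\subseteq W_s$ and $B\subseteq W_t$ with $d_i(B)\ge3a$ for all $i\in A$ and $d_j(A)\ge3b$ for all $j\in B$. If such a pair exists, we find one by starting from $(W_s,W_t)$ and repeatedly deleting players who violate these bounds.

*An $(a,b)$-pair yields a good coalition.* Put $\lambda=4t/a$ and
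$$\Phi(A,B)=e(A,B)-a|A|-b|B|-\lambda\,e(B).$$
By (P2) and (5), we have $\lambda\, e(B)\le4t^2|B|/a<b|B|$. Both $a|A|$ and $b|B|$ are at most $e(A,B)/3$, so $\Phi(A,B)>0$.

As long as possible, delete a player $i\in A$ with $d_i(B)<a$ or a player $j\in B$ with $d_j(A)<b+\lambda d_j(B)$. Each deletion increases $\Phi$, so the final sets $A$ and $B$ are nonempty. Let $C=A\cup B$.

All degrees in $G[C]$ are at least $\min\{a,b\}\ge s+1$, so the members of $A$ exceed their targets. For $j\in B$, put $x=d_j(A)\ge1$ and $y=d_j(B)\le x/\lambda$. In both average-based models,
$$D_j(C)\ge\frac{ax}{x+y+1}\ge\frac{a}{2+1/\lambda}=\frac1{2/a+1/(4t)}\ge2t\ge t+1.$$
Hence $C$ is good.

*A violation of (4) yields an $(a,b)$-pair.* Let $A$ and $B$ violate (4). Put $f=e(A,B)$, $a=\lfloor f/(6|A|)\rfloor$, and $b=\lfloor f/(6|B|)\rfloor$. Then $8t\le a\le n$ and $8s\le b\le n$. Moreover, $ab\ge f^2/(144|A||B|)>16t^2$, so (5) holds.

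The quantity $e(A,B)-3a|A|-3b|B|$ is nonnegative. It strictly increases whenever we delete a player who violates the degree bounds of an $(a,b)$-pair. These deletions therefore cannot empty either set, and they end in an $(a,b)$-pair. ∎

It remains to show that (4) leaves no room for a large violation of stability. We do this by comparing two estimates of a weighted sum of squared degrees.

**Theorem 3.10.** *For nondegenerate coalition structures, average-based EQ and AL AHGs have an $\alpha$-auditor with $\alpha=160\,n^{1/3}(1+\log_2n)^{4/3}$.*

*Proof.* We run the algorithms of Lemmas 3.1 and 3.9. Suppose that they establish (P2) and (4) although some $C^\star$ satisfies (1).

Put $L=1+\log_2n$ and $\rho=\alpha/4$, so that $\rho^3=64000\,nL^4$. For $i\in C^\star$, write $d_i=d_i(C^\star)\ge1$, and define
$$\sigma_i=\sum_{j\in F_i\cap C^\star}d_j,\qquad M=\sum_{i\in C^\star}d_i,\qquad Z=\sum_{i\in C^\star}t_id_i^2.$$
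Since $\sigma_i\ge d_i$, both models have $D_i(C^\star)\le2\sigma_i/d_i$. By (1), we have $D_i(C^\star)>\alpha t_i/2$. Together with $\sigma_i\le nd_i$ and $\sigma_i\le M$, this gives
$$\sigma_i\ge\rho\,t_id_i,\qquad t_i\le n/\rho,\qquad t_id_i\le M/\rho. \tag{6}$$

*A lower bound on $Z$.* Put $x=M/(4n)$. Of the $M/2$ edges $ij$ of $G[C^\star]$, at most $xn=M/4$ have $t_i,t_j\le x$. Indeed, there are none if $x<1$, and otherwise we apply (P2) with $\tau=\lfloor x\rfloor$. Each remaining edge contributes more than $x$ to $\sum_it_id_i$. Using (6), we obtain
$$Z\ge\sum_id_i^2=\sum_i\sigma_i\ge\rho\sum_it_id_i\ge\frac{\rho M^2}{16n}. \tag{7}$$

*An upper bound on $Z$.* Partition $C^\star$ into at most $L^2$ nonempty cells. A cell $X$ is given by two powers of two, $t_X$ and $d_X$, and consists of the players with $t_i=t_X$ and $d_X\le d_i<2d_X$. By (6) and (4), summing over ordered pairs of cells,
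$$\begin{aligned}\rho Z\le\sum_id_i\sigma_i&\le4\sum_{X,Y}d_Xd_Y\,e(X,Y)\\&\le192\sum_{X,Y}d_Xd_Y\left(t_Y|X|+t_X|Y|+\max\{t_X,t_Y\}\sqrt{|X||Y|}\right).\end{aligned}$$

By (6), each of the first two terms contributes
$$\Big(\sum_Xd_X|X|\Big)\Big(\sum_Yt_Yd_Y\Big)\le M\cdot\frac{L^2M}{\rho}$$
to the last sum. For the third term, $1\le t_X,t_Y\le n/\rho$ implies $\max\{t_X,t_Y\}\le\sqrt{n/\rho}\,\sqrt{t_Xt_Y}$. By the Cauchy–Schwarz inequality, its contribution is at most
$$\sqrt{n/\rho}\,\Big(\sum_X\sqrt{t_Xd_X^2|X|}\Big)^2\le\sqrt{n/\rho}\;L^2Z.$$
Altogether,
$$\rho Z\le192L^2\left(\frac{2M^2}{\rho}+\sqrt{n/\rho}\;Z\right).$$

By (7), we have $M^2\le16nZ/\rho$. Substitute this and divide by $\rho Z$. With $\xi=\sqrt{n/\rho^3}<1/(250L^2)$, we get
$$1\le192L^2(32\xi^2+\xi)<\frac{6144}{62500}+\frac{192}{250}<1,$$
a contradiction. ∎

## 4 Conclusions and Open Questions

The four models that Rothe and Schlotter [10] proved coNP-complete behave differently once a gap is required. Assuming $\mathrm P\neq\mathrm{NP}$, the infimum of the exponents $c$ for which $n^c$-Gap-Verification is solvable in polynomial time is $0$ for min-EQ and $1/2$ for the other three models. On nondegenerate coalition structures, it is $0$ for min-EQ, $1/3$ for avg-EQ and avg-AL, and $1/2$ for min-AL.

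We have not determined the exact constant for min-EQ, which lies between $2$ and $8$. We also do not know whether the logarithmic factor in Theorem 3.10 can be removed. Finally, our arguments rely on players ignoring friends outside their own coalition. It would be interesting to find the corresponding thresholds when players care about all their friends, wherever those friends are placed.
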